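# A First-Order Proof of the Bias Formula for the Penalized Empirical Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The empirical likelihood information criterion of Ando and Sueishi (2019) rests on a trace formula for the asymptotic bias of the empirical loss. The existing proof expands both the empirical and the population loss to second order. We obtain the formula from the mean value theorem and the law of large numbers, by deleting one observation's term from the linear approximation of the estimator. The setting is the original one: i.i.d. data, fixed dimensions, a fixed regularization parameter, and an estimator with a von Mises expansion. We spell out integrability and domination conditions, which the original statement leaves implicit. The proof uses only one derivative of the moment function.

*Keywords:* Information criterion, Influence function, Leave-one-out.

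## 1. Introduction

A fitted model is usually judged on the sample that produced it, and this makes the empirical loss a biased estimator of the risk. Since Akaike (1973), information criteria have been built by evaluating this bias.

Konishi and Kitagawa (1996) expressed the bias of a parametric log-likelihood through the influence function of the estimator. Ninomiya and Kawano (2016) evaluated it for the Lasso in generalized linear models. For moment restriction models, Ando and Sueishi (2019, Theorem 3.1) obtained a trace formula for the penalized empirical likelihood (PEL) estimator of Leng and Tang (2012).

These derivations expand the loss around the limit of the estimator. That point lies at a distance of order $n^{-1/2}$ from the estimator, whereas the bias is of order $n^{-1}$, so second-order terms must be handled. Ando and Sueishi insert a second-order expansion of the estimator into two second-order Taylor expansions. They then subtract the results and take the expectation of the remaining multiple sums. The calculation is shorter if one subtracts before expanding. Even then, one must show that the centered sample score varies by only $o_p(n^{-1/2})$, using a Hessian or empirical process theory (van der Vaart 1998, Lemma 19.31), and compute the mean of a double sum.

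This note gives a proof that needs none of these steps. For the $i$-th observation, we expand around the linear approximation of the estimator with its $i$-th term deleted. This point is independent of the $i$-th observation, so the centered loss there has mean zero. It is also at a distance of order $n^{-1}$ from the estimator, so a first-order expansion is accurate enough. The trace then appears as the limit of an ordinary sample average. We work under the conditions of Ando and Sueishi, with the integrability and domination requirements made explicit in Section 3.

The closest earlier idea is that of Stone (1977), who found the trace by comparing the maximized likelihood with its cross-validated version. Konishi and Kitagawa (2008), Commenges, Proust-Lima, Samieri, and Liquet (2012), and Dæhlen, Hjort, and Hobæk Haff (2026) develop this comparison for more general estimators. It concerns $n$ refitted estimators, all of which must be controlled. Replacing refits by linear approximations is the idea of the infinitesimal jackknife (Giordano et al. 2019), and Chen, Syrgkanis, and Austern (2022) use deletion to control an empirical process at an estimated parameter. Our step is to delete from the *population* linear approximation and to center the loss. This gives exact independence, requires no refitted estimator, and reaches the population loss directly.

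## 2. PEL Estimator and Its Loss

The observations $y_1,\dots,y_n$ are i.i.d. with law $\mu$, and $\hat\mu$ is their empirical distribution. Given a moment function $m:\mathbb R^d\times\Theta\to\mathbb R^r$ with $\Theta\subset\mathbb R^p$, write $\gamma=(\theta',\lambda')'$ and

$$
\ell(y,\gamma)=\log\bigl(1-\lambda' m(y,\theta)\bigr),\qquad \phi(y,\gamma)=\frac{\partial \ell(y,\gamma)}{\partial\gamma}.
$$

The restriction $E[m(y_1,\theta)]=0$ need not hold for any $\theta$. For a penalty $p_\kappa$ indexed by $\kappa\in\mathcal K$, the PEL estimator $\hat\gamma=(\hat\theta_\kappa',\hat\lambda_\kappa')'$ solves

$$
\min_{\theta\in\Theta}\max_{\lambda}\left\{\frac1n\sum_{i=1}^n\ell(y_i,\gamma)+\sum_{j=1}^p p_\kappa(\theta_j)\right\},
$$

where $\lambda$ ranges over the values for which the logarithms are defined.

Following Ando and Sueishi, let $T_\kappa(\cdot)$ and $\hat T_\kappa(\cdot)$ be the statistical functionals of this problem whose patterns of zero coefficients are determined by $\mu$ and $\hat\mu$, respectively. Thus $\hat\gamma=\hat T_\kappa(\hat\mu)$, and its estimand is $\gamma^*=T_\kappa(\mu)$.

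The fitted model is evaluated by the Kullback–Leibler loss $\int\ell(y,\hat\gamma)\,d\mu(y)$. We study the error of its sample analog,

$$
\Delta_n=\frac1n\sum_{i=1}^n\ell(y_i,\hat\gamma)-\int\ell(y,\hat\gamma)\,d\mu(y). \tag{2.1}
$$

## 3. Bias of the Empirical Loss

Throughout, $p$, $r$, and $\kappa\in\mathcal K$ are fixed while $n\to\infty$. The conditions of Ando and Sueishi are as follows.

**(A.1)** The probability that $\hat T_\kappa(\cdot)=T_\kappa(\cdot)$ tends to one.

**(A.2)** With $T^{(1)}_\kappa$ and $T^{(2)}_\kappa$ the first two Gâteaux derivatives of $T_\kappa$,

$$
T_\kappa(\hat\mu)=\gamma^*+\frac1n\sum_{j=1}^nT^{(1)}_\kappa(y_j;\mu)+\frac1{2n^2}\sum_{j,k=1}^nT^{(2)}_\kappa(y_j,y_k;\mu)+o_p(n^{-1}).
$$

**(A.3)** The map $\theta\mapsto m(y,\theta)$ has two continuous derivatives.

**(A.4)** The penalty $p_\kappa$ has two continuous derivatives away from zero.

This list does not mention the existence of moments or the control of Taylor remainders, although the original proof relies on both. We state what we use. Write $t_i=T^{(1)}_\kappa(y_i;\mu)$.

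**(C.1)** $E[t_1]=0$, $E\|t_1\|^2<\infty$, and $\sum_{j,k}T^{(2)}_\kappa(y_j,y_k;\mu)=O_p(n)$.

**(C.2)** There is an open ball $B\subset\Theta\times\mathbb R^r$, centered at $\gamma^*$, on which $\ell(y,\cdot)$ is defined for $\mu$-almost every $y$. Both $\ell(y_1,\gamma^*)$ and $\|\phi(y_1,\gamma^*)\|(1+\|t_1\|)$ are integrable.

**(C.3)** At least one of the following holds:

- (a) $E\bigl[\sup_{\gamma\in B}\|\phi(y_1,\gamma)\|\,(1+\|t_1\|)\bigr]<\infty$;
- (b) $\|\phi(y,\gamma)-\phi(y,\gamma^*)\|\le L(y)\|\gamma-\gamma^*\|$ on $B$, where $E[L(y_1)]<\infty$.

Condition (C.1) records the centering and the orders of magnitude used in the original proof. Appendix B derives its last part from the usual moment conditions. Condition (C.2) makes the population loss near $\gamma^*$ and the trace below meaningful. It restricts the support of $m$, as any Taylor expansion of the population loss must; see Schennach (2007) on unbounded moment functions. The standard justification of the original second-order remainders is an integrable bound on the Hessian of $\ell$ over $B$, and this implies (C.3)(b). Alternative (a) involves no second derivative.

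Define the centered loss and the deleted linear approximations by

$$
f(y,\gamma)=\ell(y,\gamma)-\int\ell(z,\gamma)\,d\mu(z),\qquad \gamma_i=\gamma^*+\frac1n\sum_{j\ne i}t_j,
$$

with the convention that $f(y,\gamma)=0$ for $\gamma\notin B$. Let

$$
S_n=\sum_{i=1}^nf(y_i,\gamma_i),\qquad c_\kappa=E[\phi(y_1,\gamma^*)'t_1].
$$

**Theorem 3.1.** *Under (A.1)–(A.4) and (C.1)–(C.3),*

$$
\Delta_n=\frac1n b_\kappa+o_p\!\left(\frac1n\right),
$$

*where $b_\kappa=S_n+c_\kappa$ satisfies, for every $n$,*

$$
E[b_\kappa]=\operatorname{tr}\left(\int T^{(1)}_\kappa(y;\mu)\,\phi(y,T_\kappa(\mu))'\,d\mu(y)\right). \tag{3.1}
$$

*The conclusion still holds if (A.4) is dropped and (A.3) is weakened to one continuous derivative.*

Appendix A contains the proof.

The theorem splits $n\Delta_n$ into a sum $S_n$ of mean-zero out-of-sample errors and a constant $c_\kappa$, which measures the effect of each observation on its own loss. Whenever the expansion of Ando and Sueishi is valid, their $b_\kappa$ and ours differ by $o_p(1)$, since both equal $n\Delta_n+o_p(1)$. Subtracting twice the sample analog of (3.1) from $2\sum_i\ell(y_i,\hat\gamma)$ gives their criterion.

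The original statement does not specify $b_\kappa$. Appendix B shows that, read as a bare existence claim, it holds even without (C.1)–(C.3). These conditions are used only to obtain an explicit $b_\kappa$.

## Appendix A. Proof of Theorem 3.1

By (C.2) and either part of (C.3), $\sup_B\|\phi\|$ is integrable, and hence so is $\sup_B|\ell|$. By dominated convergence, $f(y,\cdot)$ is continuously differentiable on $B$, with gradient $g(y,\gamma)=\phi(y,\gamma)-E[\phi(y_1,\gamma)]$.

*The mean.* We have $E[f(y_i,\gamma)]=0$ for every fixed $\gamma$, and $\gamma_i$ is independent of $y_i$. Fubini's theorem gives $E[S_n]=0$. Thus $E[b_\kappa]=c_\kappa$, which is the trace in (3.1).

*The expansion.* Put $R_n=n(\hat\gamma-\gamma^*)-\sum_jt_j$. Then $R_n=O_p(1)$ by (A.1), (A.2), and (C.1), and

$$
\hat\gamma-\gamma_i=\frac{t_i+R_n}{n}\qquad(i=1,\dots,n). \tag{P.1}
$$

The points $\hat\gamma,\gamma_1,\dots,\gamma_n$ all lie within distance

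$$
d_n=\frac1n\Bigl(\bigl\|\textstyle\sum_jt_j\bigr\|+\max_i\|t_i\|+\|R_n\|\Bigr)
$$

of $\gamma^*$. By (C.1) and $\max_i\|t_i\|^2\le\sum_i\|t_i\|^2$, we have $d_n=O_p(n^{-1/2})$. Hence, with probability tending to one, these points belong to $B$ and $n\Delta_n=\sum_if(y_i,\hat\gamma)$. On this event, the mean value theorem and (P.1) give

$$
n\Delta_n-S_n=\sum_{i=1}^n\bigl\{f(y_i,\hat\gamma)-f(y_i,\gamma_i)\bigr\}=\frac1n\sum_{i=1}^ng(y_i,\bar\gamma_i)'(t_i+R_n), \tag{P.2}
$$

where $\|\bar\gamma_i-\gamma^*\|\le d_n$. With $\gamma^*$ in place of each $\bar\gamma_i$, the right-hand side becomes

$$
\frac1n\sum_{i=1}^ng(y_i,\gamma^*)'t_i+\Bigl(\frac1n\sum_{i=1}^ng(y_i,\gamma^*)\Bigr)'R_n=c_\kappa+o_p(1).
$$

The equality is the law of large numbers, since $E[g(y_1,\gamma^*)]=0$, $E[t_1]=0$, and $R_n=O_p(1)$.

*The replacement.* It remains to justify replacing $\bar\gamma_i$ by $\gamma^*$. This is a standard continuity argument, as in Newey and McFadden (1994, Lemma 4.3). Let $w(y,\delta)$ be the supremum of $\|g(y,\gamma)-g(y,\gamma^*)\|$ over $\gamma\in B$ with $\|\gamma-\gamma^*\|\le\delta$. The replacement changes (P.2) by at most $(1+\|R_n\|)W_n(d_n)$, where

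$$
W_n(\delta)=\frac1n\sum_{i=1}^nw(y_i,\delta)(1+\|t_i\|).
$$

Under (C.3)(a), continuity of $g$ and dominated convergence give $E[W_n(n^{-1/4})]\to0$. Since $d_n\le n^{-1/4}$ with probability tending to one, Markov's inequality yields $W_n(d_n)=o_p(1)$.

Under (C.3)(b),

$$
W_n(d_n)\le d_n\bigl(1+\max_i\|t_i\|\bigr)\,\frac1n\sum_{i=1}^n\bigl(L(y_i)+E[L(y_1)]\bigr)=o_p(1),
$$

because a finite second moment implies $\max_i\|t_i\|=o_p(n^{1/2})$.

In either case, $n\Delta_n=S_n+c_\kappa+o_p(1)$. We have used neither (A.4) nor a second derivative of $m$. ∎

## Appendix B. Remarks on the Conditions

Neither remark is used in Appendix A.

*The double sum in (C.1).* Write $U_{jk}=T^{(2)}_\kappa(y_j,y_k;\mu)$. Suppose that the kernel is centered in each argument, as in Ando and Sueishi, and that $E\|U_{11}\|$ and $E\|U_{12}\|^2$ are finite. Then $E\|\sum_jU_{jj}\|=O(n)$. Two off-diagonal terms with different unordered index pairs are orthogonal, as is seen by integrating out an index that occurs in only one of them. Therefore $E\|\sum_{j\ne k}U_{jk}\|^2\le2n^2E\|U_{12}\|^2$, and the double sum is $O_p(n)$.

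*The statement with $b_\kappa$ unspecified.* Assume only that the statement makes sense, that is, that $c_\kappa$ is finite and that $\Delta_n$ is finite with probability tending to one. If $\mu$ is a point mass, then $\Delta_n=c_\kappa=0$, and $b_\kappa=0$ works.

Otherwise, choose a set $C$ with $0<\mu(C)<1$ and constants $K_n$ with $P(|n\Delta_n|\le K_n)\to1$. Let $A_n$ be the event that $|n\Delta_n|\le K_n$ fails or that all $n$ observations fall in $C$. Then $0<P(A_n)\to0$. Set $b_\kappa=n\Delta_n$ outside $A_n$, and on $A_n$ let $b_\kappa$ be the constant that makes $E[b_\kappa]=c_\kappa$. This variable satisfies the existence claim.

The same construction would produce any prescribed mean, so the formula is informative only when $b_\kappa$ is exhibited. Theorem 3.1 does this: $S_n$ is defined without reference to the trace, and $c_\kappa$ is the probability limit of $n\Delta_n-S_n$.
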